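\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Shared Linear Binning for the State-Dependent Relay Channel with Private Messages and Partial Non-Causal Channel State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive a single-letter achievable rate region for the State-Dependent Relay Channel with Private Messages (SD-RCPM) with i.i.d.\ states and partial non-causal Channel State Information (CSI) at the source and the relay. On every channel, it contains the compress-and-forward region of Akhbari, Mirmohseni and Aref. The source and the relay apply one linear binning map to sequences that straddle two blocks, and the destination decodes the sum of these sequences. We prove that the new region is the capacity region of every linear channel over a finite field whose noise and CSI are jointly uniform on a subspace. For the real Gaussian channel with $d$ antennas per node, jointly Gaussian noise and CSI, and a nonsingular noise covariance given the CSI, it is within $3.1d$ bits per message of the capacity region. In both classes, the earlier region can be arbitrarily far from capacity.
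\end{abstract}

\section{Introduction}
In the Relay Channel (RC) \cite{CE}, a third node assists a source in reaching a destination. In the Relay Channel with Private Messages (RCPM) \cite{TN}, this node also receives a message from the source and sends one of its own to the destination. Akhbari, Mirmohseni and Aref \cite{AMA} introduced the State-Dependent RCPM (SD-RCPM), in which the source and the relay see different noisy versions of an i.i.d.\ state. Their main theorem is an achievable region $\Rc_1$ for non-causal Channel State Information (CSI). It is built from Gel'fand-Pinsker (GP) binning \cite{GP}, Marton coding \cite{Marton} and Compress-and-Forward (CF) relaying.

We know of no improvement of $\Rc_1$ for the full model, but several special cases have been studied. For the RC with an informed source, Zaidi \emph{et al.}\ \cite{ZSPV} let the source describe either the future state or the desired relay input to the relay. Song and Devroye \cite{SD} pre-cancel the destination's interference through the relay of a Gaussian two-hop network by means of nested lattices. Decode-and-Forward (DF) with an informed relay is treated in \cite{ZKLV}. Gattegno \emph{et al.}\ \cite{GPSO} found the capacity of the semi-deterministic RC with CSI at the source and the destination. For networks without CSI at the transmitters, noisy network coding \cite{NNC} and distributed DF \cite{DDF} extend CF and DF. The unified random coding theorem of \cite{LC} can imitate any fixed code on a time-unfolded network, but in that form it is not a single-letter bound for the RC.

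When the relay receives nothing, the SD-RCPM becomes the dirty Multiple Access Channel (MAC). Philosof and Zamir \cite{PZ} showed that binning with a common linear code, as in K\"orner and Marton \cite{KM}, can beat independent binning on this channel. Padakandla and Pradhan \cite{PP} turned this into an inner bound for general MACs with distributed states, which is the closest antecedent of our scheme. Constant-gap results for the scalar Gaussian dirty MAC appear in \cite{PZEK,Wang1}, and with cooperating encoders in \cite{Wang2}. The multi-antenna case is solved in \cite{KKE} at high signal-to-noise ratio, for arbitrary interference and channel matrices of full row rank.

In this paper we keep all three messages and general partial non-causal CSI, and prove the following.
\begin{enumerate}
\item A single-letter region $\Rc\supseteq\Rc_1$ is achievable on every SD-RCPM (Theorem~\ref{th:inner} and Corollary~\ref{cor:contain}).
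\item $\Rc$ is the capacity region of every linear SD-RCPM over a finite field whose noise and CSI are jointly uniform on a subspace (Theorem~\ref{th:field}). This class includes channels with arbitrarily large capacity on which $\Rc_1$ has no nonzero point.
\item For the real Gaussian SD-RCPM with $d$ antennas per node, jointly Gaussian noise and CSI, and nonsingular noise given the CSI, $\Rc$ is within $3.1d$ bits per message of capacity (Theorem~\ref{th:gauss}). The gap of $\Rc_1$ is unbounded already in the scalar example of \cite{AMA}.
\end{enumerate}

The new element is the placement of the common linear code. At the relay, it bins a description of the \emph{last} received block together with a description of the \emph{next} transmitted block. The source can then cancel a future state through a relay that is unable to decode anything. Our analysis uses the random binning method of \cite{YAG}, and treats the source's blocks in reverse order as in \cite{DDF}. The converse adapts a device of Zamir and Erez \cite{ZE}, who compare an arbitrary input with an independent Gaussian one.

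We claim no optimality outside the two classes above. Even for the broadcast special case, Marton's region is now known to be suboptimal \cite{HLL}. Our scheme does not use coherent transmission, so DF can be better on particular channels, and smaller gaps are known for some of the scalar special cases just cited.

Section~\ref{sec:def} contains the model and two lemmas. The achievable region is proved in Section~\ref{sec:inner}. Section~\ref{sec:linear} gives the converse and the finite-field capacity region, and Section~\ref{sec:gauss} treats the Gaussian channel.

\section{Preliminaries and Definitions}\label{sec:def}
Logarithms are to base $2$, and $t^+=\max\{t,0\}$. Boldface denotes a sequence of length $n$, and $X^{j}=(X_1,\ldots,X_j)$. The symbol $\FF$ denotes a finite field.

An SD-RCPM is a memoryless channel $p(y_2,y_3|x_1,x_2,s)$ with i.i.d.\ states $(S,S_1,S_2)$. Its alphabets are finite or Euclidean. The messages $W_{12}$ (source to relay), $W_{13}$ (source to destination) and $W_{23}$ (relay to destination) are uniform, mutually independent and independent of the states. Their rates are $R_{12},R_{13},R_{23}$. The source input $\bs X_1$ is a function of $(W_{12},W_{13},\bs S_1)$. The relay input $X_{2j}$ is a function of $(W_{23},\bs S_2,Y_2^{j-1})$. The relay estimates $W_{12}$ from $(\bs Y_2,\bs S_2)$ and its own message. The destination estimates $(W_{13},W_{23})$ from $\bs Y_3$. For Euclidean inputs we require $\sum_j\|X_{kj}\|^2\le nP_k$, where $P_k>0$. The capacity region is the closure of the set of rate triples at which the average error probability can be made to vanish, and its points are called achievable.

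All our regions have the same shape. For $\mathsf I=(I_1,I_2,I_{12},I_3,J_1,J_2)\in\mathbb R^6$, let $\Pc(\mathsf I)$ be the set of nonnegative triples satisfying
\begin{align}
R_{12}&\le \min\{I_2,I_{12}\}\label{eq:P1}\\
R_{12}+R_{13}&\le J_1\label{eq:P2}\\
R_{23}&\le J_2\label{eq:P3}\\
R_{13}+R_{23}&\le I_1+J_2\label{eq:P4}\\
R_{12}+R_{13}+R_{23}&\le I_{12}+J_2\label{eq:P5}\\
R_{12}+R_{13}+R_{23}&\le J_1+I_3.\label{eq:P6}
\end{align}

\begin{lemma}\label{lem:split}
Let $I_1,I_3\ge0$. A nonnegative triple is in $\Pc(\mathsf I)$ if and only if $R_{13}=r_1+x$ and $R_{23}=r_3+y$ for some $r_1,r_3,x,y\ge0$ with
\begin{equation}\label{eq:split}
\begin{gathered}
r_1\le I_1,\qquad R_{12}\le I_2,\qquad R_{12}+r_1\le I_{12},\qquad r_3\le I_3,\\
R_{12}+r_1+x+y\le J_1,\qquad r_3+x+y\le J_2 .
\end{gathered}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Adding inequalities of \eqref{eq:split} and dropping nonnegative terms gives \eqref{eq:P1}--\eqref{eq:P6}. Conversely, take $x=\max\{0,R_{13}-I_1,R_{12}+R_{13}-I_{12}\}$ and $y=(R_{23}-I_3)^+$. Then $x\le R_{13}$ and $y\le R_{23}$, and the first line of \eqref{eq:split} holds. The second line reads $R_{12}+R_{13}+y\le J_1$ and $R_{23}+x\le J_2$, which is \eqref{eq:P2}--\eqref{eq:P6}.
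\end{IEEEproof}

A \emph{hash of rate $g$} is a random map into a set of size $Q$, where $Q\le2^{ng}$ and $2^{ng}/Q$ is bounded in $n$, under which any two distinct arguments collide with probability $1/Q$. Uniformly random functions and uniformly random matrices over $\FF$ are examples. Concatenating independent hashes adds their rates. The next lemma is standard (cf.\ \cite{YAG}). We prove it because we need it for linear maps and for continuous side information.

\begin{lemma}\label{lem:hash}
Let $(\bs\Gamma,\bs\Theta_1,\ldots,\bs\Theta_k)$ be i.i.d.\ over time, with each $\Theta_l$ finite. Let $\phi_l$ be hashes of rates $g_l$, independent of each other and of the sequences. Write $g_\Jc=\sum_{l\in\Jc}g_l$.

(a) Suppose that $g_\Jc<H(\Theta_\Jc|\Gamma)$ whenever $g_\Jc>0$. Then the law of $(\phi_l(\bs\Theta_l))_{l\le k}$, given $\bs\Gamma$ and the maps, is uniform up to an expected total variation distance that vanishes as $n\to\infty$.

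(b) Fix $\delta>0$. List all $\bs\theta$ with $\phi_1(\bs\theta)=\phi_1(\bs\Theta_1)$ and $p(\bs\theta|\bs\Gamma)\ge2^{-n(H(\Theta_1|\Gamma)+\delta)}$. With probability tending to one, the list contains $\bs\Theta_1$ and at most $2^{n(H(\Theta_1|\Gamma)-g_1+2\delta)}$ other sequences.
\end{lemma}
\begin{IEEEproof}
(a) Discard the hashes of rate zero, which are constant. Given $\bs\gamma$, let $\mu$ be the restriction of $p(\cdot|\bs\gamma)$ to the tuples with $p(\bs\theta_\Jc|\bs\gamma)\le2^{-n(H(\Theta_\Jc|\Gamma)-\delta)}$ for all $\Jc$. By the law of large numbers, its mass $|\mu|$ tends to one in mean. Let $\nu$ be its image on the $Q$ possible tuples of hash values. Apply the Cauchy-Schwarz inequality, and sort pairs of tuples by the set $\Jc$ of components in which they agree. This gives
\[
\EE\Big(\sum_u\Big|\nu(u)-\frac{|\mu|}{Q}\Big|\Big)^2\le Q\,\EE\sum_u\nu(u)^2-|\mu|^2\le\sum_{\Jc\ne\emptyset}2^{-n(H(\Theta_\Jc|\Gamma)-g_\Jc-\delta)},
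\]
which vanishes for small $\delta$.

(b) The sequence $\bs\Theta_1$ passes the threshold with probability tending to one. At most $2^{n(H(\Theta_1|\Gamma)+\delta)}$ sequences pass it, and each wrong one collides with $\bs\Theta_1$ with probability $O(2^{-ng_1})$. Markov's inequality finishes the proof.
\end{IEEEproof}

\section{SD-RCPM with Non-Causal CSI}\label{sec:inner}
We use finite auxiliary random variables $T_1,T_2,K,\hat Y_2$, and two pairs $A=(A',A'')$ and $B=(B',B'')$ with values in the same space $\FF^{k'}\times\FF^{k''}$. Let $O=(S_2,K,B',X_2,Y_2)$, which is what the relay holds at the end of a block. The joint law has the form
\begin{equation}\label{eq:pmf}
p(s,s_1,s_2)\,p(t_1,t_2,a,x_1|s_1)\,p(k,b',x_2|s_2)\,p(y_2,y_3|x_1,x_2,s)\,p(\hat y_2,b''|o,t_2),
\end{equation}
with $\EE\|X_k\|^2\le P_k$ for Euclidean inputs. Define
\begin{align*}
I_1&=I(T_1;K,\hat Y_2,Y_3)-I(T_1;S_1)\\
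I_2&=I(T_2;O)-I(T_2;S_1)\\
I_{12}&=I_1+I_2-I(T_1;T_2|S_1)\\
I_3&=I(K;Y_3)-I(K;S_2)-I(\hat Y_2;O,T_2|K,Y_3)\\
J_1&=I_{12}+H(A|T_1,T_2,S_1)-H(A+B|T_1,K,\hat Y_2,Y_3)\\
J_2&=I_3+H(B'|K,S_2)+H(B''|\hat Y_2,O,T_2)-H(A+B|T_1,K,\hat Y_2,Y_3).
\end{align*}

\begin{theorem}\label{th:inner}
Consider an SD-RCPM in which the source knows $\bs S_1$ and the relay knows $\bs S_2$ non-causally. Take any law \eqref{eq:pmf} such that $I_1\ge0$, $I_3\ge0$, and either $I_2>0$ or $H(T_2|O)=0$. Then every triple in $\Pc(\mathsf I)$ is achievable.
\end{theorem}

We denote by $\Rc$ the closure of the union of these sets over all such laws and all finite fields.

\begin{remark}
The variables $T_1,T_2,K,\hat Y_2$ play the roles they have in \cite{AMA}. The pair $(A,B)$ is a linear layer of the type used in \cite{PZ,PP}. The relay chooses $B'$ before a block and obtains $B''$ after it, so it may have no control over $B''$. We therefore bin $B''$ of block $i$ together with $B'$ of block $i+1$. The freedom in the second part lets the relay steer the bin index of the pair. The source bins $A$ in the same way.
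\end{remark}

\textit{Proof of Theorem~\ref{th:inner}:}
Embed the alphabets of $T_1,T_2,K,\hat Y_2$ in vector spaces over $\FF$, and replace $A',B',A'',B''$ by
\[
(A',0),\qquad (B',K),\qquad (A'',T_1,T_2,0),\qquad (B'',0,-T_2,\hat Y_2).
\]
The sum $A+B$ gains only the components $K,T_1,\hat Y_2$. Hence $\mathsf I$ and the form \eqref{eq:pmf} are unchanged. We may thus assume that $A''$ determines $(T_1,T_2)$, that $B'$ determines $K$, and that $B''$ determines $\hat Y_2$. Put
\[
f_0=H(A+B|T_1,K,\hat Y_2,Y_3),\quad f_1=H(T_1|K,\hat Y_2,Y_3),\quad f_2=H(T_2|O),\quad f_3=H(K,\hat Y_2|Y_3).
\]
Split the rates by Lemma~\ref{lem:split}. Let $g_0=f_0+x+y$, $g_1=f_1+r_1$, $g_2=f_2+R_{12}$ and $g_3=f_3+r_3$. Then \eqref{eq:split} is equivalent to
\begin{gather}
g_1\le H(T_1|S_1),\quad g_2\le H(T_2|S_1),\quad g_1+g_2\le H(T_1,T_2|S_1),\quad g_0+g_1+g_2\le H(A|S_1),\label{eq:src}\\
g_3\le H(K|S_2)+H(\hat Y_2|O,T_2),\qquad g_0+g_3\le H(B'|S_2)+H(B''|O,T_2).\label{eq:rel}
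\end{gather}
If $f_2=0$, let $f^*=0$. Otherwise $I_2>0$, and we pick $f^*$ with $f_2<f^*<H(T_2|S_1)$. Fix $\epsilon\in(0,1)$. Every hash rate named below is multiplied by $1-\epsilon$, except that $f_2$ is replaced by $(1-\epsilon)f_2+\epsilon f^*$. With these rates, each inequality in \eqref{eq:src}--\eqref{eq:rel} with a positive left side is strict.

We use $m+1$ blocks of length $n$, indexed by $i$. For $i=1,\ldots,m$, define the segments
\[
\bs a_i=(\bs A''_i,\bs A'_{i+1}),\qquad \bs b_i=(\bs B''_i,\bs B'_{i+1}),\qquad \bs c_i=(\hat{\bs Y}_{2,i},\bs K_{i+1}).
\]
A segment is viewed as a sequence of length $n$ by pairing equal positions of the two blocks.

\textit{Random Coding:}
For each $i\le m$, draw the following hashes independently.
\begin{itemize}
\item A hash $\phi_{1i}$ of $\bs T_{1,i}$, with a public part of rate $f_1$ and a part of rate $r_1$ for $W_{13}$.
\item A hash $\phi_{2i}$ of $\bs T_{2,i}$, with a public part of rate $f_2$ and a part of rate $R_{12}$ for $W_{12}$.
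\item A hash $\phi_{3i}$ of $\bs c_i$, with a public part of rate $f_3$ and a part of rate $r_3$ for $W_{23}$.
\item Uniform matrices $L_i^0,L_i^x,L_i^y$ over $\FF$, of rates $f_0,x,y$, each applied to both $\bs a_i$ and $\bs b_i$. The value $L^x_i\bs a_i$ is for $W_{13}$, the value $L^y_i\bs b_i$ is for $W_{23}$, and the other four values are public.
\end{itemize}
Every hash value is given a target. The public targets are drawn uniformly and independently, and are revealed to all nodes. The targets for $W_{12}$ are the $m$ parts of that message. Each possible value of $W_{13}$ receives an independent uniform \emph{label}, which consists of targets for all its hash values in all $m$ blocks. The same is done for $W_{23}$. Thus the targets in use are independent and uniform.

Call \emph{ideal} the law under which all symbols are i.i.d.\ according to \eqref{eq:pmf}, independently of the maps, and the hash values are computed from the sequences.

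\textit{Encoding:}
1) The source draws $(\bs A_i,\bs X_{1,i})_{i\le m+1}$ from the ideal law, conditioned on its CSI and on its hash values meeting their targets.

2) The relay draws $(\bs B'_1,\bs X_{2,1})$ from the ideal law given $\bs S_{2,1}$. After block $i\le m$, it estimates $\bs T_{2,i}$. It draws $\bs b_i$ from the ideal law, conditioned on $(\bs O_i,\bs T_{2,i},\bs S_{2,i+1})$ and on the hash values of $\bs b_i$ and $\bs c_i$ meeting their targets. Here the estimate stands in for $\bs T_{2,i}$. It then draws $\bs X_{2,i+1}$ given $(\bs B'_{i+1},\bs S_{2,i+1})$.

An encoder whose conditional law is undefined makes an arbitrary choice.

Suppose first that a genie gives the relay the true $\bs T_{2,i}$. We claim that, for fixed $m$, the law of the maps, sequences and targets approaches the ideal law in total variation. Generate the ideal law in this order: the maps and states; the source's hash values; the source's sequences; the relay's first block; and then, for each $i\le m$, the outputs of block $i$, the relay's hash values, $\bs b_i$ and $\bs X_{2,i+1}$. Finish with the outputs of block $m+1$ and with $\bs B''_{m+1}$, which is needed only in the analysis. The coded system follows the same order with the same conditional laws, except that its hash values are uniform. The distance is therefore at most the sum of the expected distances from uniformity at these steps, computed under the ideal law.

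For the source, reveal all states and $\bs A''_{m+1}$, and then $\bs a_m,\ldots,\bs a_1$ in turn. The conditional law of $\bs a_i$ depends only on $(\bs S_{1,i},\bs S_{1,i+1},\bs A''_{i+1})$. Its entropy per letter is
\[
H(A''|S_1)+H(A'|A'',S_1)=H(A|S_1).
\]
The segment determines $(\bs T_{1,i},\bs T_{2,i})$, whose conditional law depends only on $\bs S_{1,i}$. By \eqref{eq:src}, Lemma~\ref{lem:hash}(a) applies at each of these $m$ stages. So the source's hash values are jointly almost uniform given the states.

For the relay, the law of $\bs b_i$ given everything generated before it depends only on $(\bs O_i,\bs T_{2,i},\bs S_{2,i+1})$. The segment $\bs b_i$ determines $\bs c_i$, and their conditional entropies per letter are the right sides of \eqref{eq:rel}. Lemma~\ref{lem:hash}(a) applies again, and the claim follows. Error events can now be bounded under the ideal law.

\textit{Decoding:}
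1) The relay finds $\bs T_{2,i}$ from $\bs O_i$ and the public part of $\phi_{2i}$. If $f_2=0$, then $T_2$ is a function of $O$. Otherwise the public rate exceeds $f_2$, and Lemma~\ref{lem:hash}(b) with small $\delta$ gives a list containing only the true sequence. The relay reads its message from $\phi_{2i}(\bs T_{2,i})$. The systems with and without the genie agree until the first wrong estimate, so the genie can be removed.

2) The destination runs through all possible values of the boundary sequences $\bs K_1$, $\bs A'_1+\bs B'_1$, $\bs T_{1,m+1}$ and $\hat{\bs Y}_{2,m+1}$. There are at most $2^{n\beta}$ of these, with $\beta$ independent of $m$. It extends each guess by the following three passes over $i=1,\ldots,m$.
\begin{itemize}
\item It lists $\bs c_i$ from $(\bs K_i,\bs Y_{3,i},\bs Y_{3,i+1})$ and the public part of $\phi_{3i}$.
\item It lists $\bs T_{1,i}$ from $(\bs K_i,\hat{\bs Y}_{2,i},\bs Y_{3,i})$ and the public part of $\phi_{1i}$.
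\item It lists $\bs a_i+\bs b_i$ from $\bs A'_i+\bs B'_i$, the sequences $\bs T_1,\bs K,\hat{\bs Y}_2,\bs Y_3$ of blocks $i$ and $i+1$, and the known value $L^0_i(\bs a_i+\bs b_i)=L^0_i\bs a_i+L^0_i\bs b_i$.
\end{itemize}
By the chain rule, the conditional entropy per letter in these passes is $f=f_3,f_1,f_0$, respectively. The hash rate is $(1-\epsilon)f$. The destination follows every member of every list, but abandons a branch when a list has more than $2^{n(\epsilon f+3\delta)}$ members. By Lemma~\ref{lem:hash}(b), the true branch survives with probability tending to one. The number of surviving branches is at most
\[
\ell=2^{n(\beta+m\epsilon(f_0+f_1+f_3)+9m\delta)}.
\]

3) Each branch yields a candidate label for $W_{13}$ and one for $W_{23}$. Indeed, it determines the values of $\phi_{1i}$ and $\phi_{3i}$, and
\[
L^x_i\bs a_i=L^x_i(\bs a_i+\bs b_i)-L^x_i\bs b_i,\qquad L^y_i\bs b_i=L^y_i(\bs a_i+\bs b_i)-L^y_i\bs a_i,
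\]
where the subtracted terms are public. The destination outputs messages whose labels are among the candidates. The labels of the unsent messages are uniform and independent of the candidates. If there are $Q$ possible labels, we use $\max\{1,\lfloor2^{-n\delta}Q/\ell\rfloor\}$ messages. A wrong message then matches with probability at most $2^{-n\delta}$.

Under power constraints, we append a silent block, and an encoder that is about to exceed its total energy falls silent. By the law of large numbers under the ideal law, this has vanishing probability. Some realization of the maps, public targets, labels and encoder randomness gives a deterministic code with vanishing error probability. Letting $n\to\infty$, then $m\to\infty$, and then $\delta,\epsilon\to0$, its rates approach $(R_{12},R_{13},R_{23})$. \hfill\IEEEQED

We now compare with \cite[Theorem 1]{AMA}. Write $K=(K_2,Q_2)$. The region $\Rc_1$ consists of the nonnegative triples with
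\begin{align}
R_{13}&<\alpha_1:=I(T_1;\hat Y_2,Y_3|K)-I(T_1;S_1)\label{eq:old1}\\
R_{12}&<\alpha_2:=I(T_2;Y_2,S_2|K)-I(T_2;S_1)\nonumber\\
R_{12}+R_{13}&<\alpha_1+\alpha_2-I(T_1;T_2|S_1)\nonumber\\
R_{23}&<I(K_2;Y_3)-I(K_2;S_2)\label{eq:old2}\\
I(\hat Y_2;Y_2,S_2,T_2|K,Y_3)&\le I(Q_2;Y_3|K_2)-I(Q_2;S_2|K_2),\label{eq:old3}
\end{align}
for some law \eqref{eq:pmf} with constant $A,B$ in which $\hat Y_2$ is generated from $(Y_2,S_2,T_2,K)$.

\begin{corol}\label{cor:contain}
For every SD-RCPM, $\Rc_1\subseteq\Rc$.
\end{corol}
\begin{IEEEproof}
Use the same law. Then $I_1\ge\alpha_1>0$, $I_2\ge\alpha_2>0$, $J_1=I_{12}$ and $J_2=I_3$. The left side of \eqref{eq:old3} equals $I(\hat Y_2;O,T_2|K,Y_3)$. Adding \eqref{eq:old2} and \eqref{eq:old3} therefore gives $R_{23}<I_3$. So \eqref{eq:split} holds with $x=y=0$.
\end{IEEEproof}

\begin{remark}
If $S_2$ is constant, every point of $\Rc_1$ satisfies
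\begin{equation}\label{eq:oldbound}
R_{13}+R_{23}\le I(T_1,X_2;Y_3)-I(T_1;S_1),
\end{equation}
where $X_2$ is independent of $(T_1,X_1,S,S_1)$. To see this, add \eqref{eq:old1} to $R_{23}<I_3$. Then use $I(T_1;\hat Y_2|K,Y_3)\le I(\hat Y_2;O,T_2|K,Y_3)$ and $I(T_1,K;Y_3)\le I(T_1,X_2;Y_3)$, both of which follow from \eqref{eq:pmf} by data processing. We use \eqref{eq:oldbound} below to show that the inclusion in Corollary~\ref{cor:contain} can be strict.
\end{remark}

\section{Linear SD-RCPM}\label{sec:linear}
Consider the channel
\begin{equation}\label{eq:lin}
Y_2=G_{21}X_1+N_2,\qquad Y_3=G_{31}X_1+G_{32}X_2+N_3,
\end{equation}
with arbitrary $d\times d$ matrices. The state $S=N=(N_2,N_3)$ includes both interference and noise. The CSI vectors $S_1,S_2$ have any finite dimensions. We treat two classes together.
\begin{itemize}
\item \emph{Finite-field class.} All vectors are over $\FF$, and $(N,S_1,S_2)$ is uniform on a subspace. This includes the linear deterministic model of \cite{ADT}. Set $\kappa=0$.
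\item \emph{Gaussian class.} All vectors are real, $(N,S_1,S_2)$ is zero-mean jointly Gaussian, and $\mathrm{Cov}(N|S_1,S_2)$ is nonsingular. Set $\kappa=d/2$.
\end{itemize}
Nodes with fewer dimensions are covered by adding unused inputs and pure-noise outputs. We write $h$ for entropy in the first class and for differential entropy in the second.

If a pair $(\Theta,\Gamma)$ is uniform on a subspace or is zero-mean Gaussian, then $\Theta$ is a linear function of $\Gamma$ plus a residual. The residual is independent of $\Gamma$, and is again uniform on a subspace or Gaussian. Let $Z=(Z_2,Z_3)$ be the residual of $N$ given $(S_1,S_2)$. Let $\tilde Z_2$ be a copy of $Z_2$ that is independent of everything else.

The \emph{reference inputs} $X_1^\circ,X_2^\circ$ are independent of each other and of the states. They are uniform on $\FF^d$ in the first class. In the second, $X_k^\circ$ has i.i.d.\ $\mathcal N(0,P_k/d)$ entries. Let $Y_2^\circ,Y_3^\circ$ be the corresponding outputs of \eqref{eq:lin}, and define $\mathsf I^\circ$ by
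\begin{align*}
I_1^\circ&=I(X_1^\circ;Y_3^\circ|S_1), & I_{12}^\circ&=I(X_1^\circ;G_{21}X_1^\circ+\tilde Z_2,Y_3^\circ|S_1),\\
I_2^\circ&=I(X_1^\circ;Y_2^\circ|S_1,S_2), & J_1^\circ&=I(X_1^\circ;Y_2^\circ,Y_3^\circ|X_2^\circ,S_1,S_2),\\
I_3^\circ&=I(X_2^\circ;Y_3^\circ|S_2), & J_2^\circ&=I(X_2^\circ;Y_3^\circ|X_1^\circ,S_1,S_2).
\end{align*}
These numbers are given by ranks or by log-determinants, and involve no optimization. Note that $I_2^\circ\le I_{12}^\circ$.

\begin{theorem}\label{th:outer}
In both classes, every triple achievable with non-causal CSI satisfies \eqref{eq:P1}--\eqref{eq:P6} for $\mathsf I=\mathsf I^\circ$, with $2\kappa$ added to each right side.
\end{theorem}
\begin{IEEEproof}
Let $W=(W_{12},W_{13},W_{23})$ and $M=(W_{13},W_{23})$. We write $\lesssim$ for a bound that holds up to $o(n)$ by Fano's inequality. Alongside the code, draw i.i.d.\ reference inputs independently of everything else, and form $\bs Y_2^\circ,\bs Y_3^\circ$ with the actual state sequence. Put $\bs\Xi_k=\bs X_k-\bs X_k^\circ$. The maximum entropy bound gives $h(\bs\Xi_k)\le h(\bs X_k^\circ)+n\kappa$. Hence
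\begin{equation}\label{eq:mask}
I(\Gamma;\bs\Xi_k|\Gamma')\le n\kappa\quad\text{whenever $\bs X_k^\circ$ is independent of $(\bs X_k,\Gamma,\Gamma')$.}
\end{equation}
Let $\bs C$ be $\bs S_1$, $(\bs S_1,\bs S_2)$ or $(\bs S_1,\bs S_2,\bs X_2^\circ)$. Let $\bs\Gamma^\circ$ be a letter-by-letter function of the reference inputs, the states and $\tilde{\bs Z}_2$. The sequence $\bs\Xi_1$ is a function of $(W,\bs S_1,\bs X_1^\circ)$, so \eqref{eq:mask} gives
\begin{equation}\label{eq:star}
I(W;\bs\Xi_1,\bs\Gamma^\circ|\bs C)\le n\kappa+I(W,\bs X_1^\circ;\bs\Gamma^\circ|\bs C)=n\kappa+nI(X_1^\circ;\Gamma^\circ|C).
\end{equation}

1) \emph{Bounds \eqref{eq:P1} and \eqref{eq:P2}.} Since $\bs Y_2=\bs Y_2^\circ+G_{21}\bs\Xi_1$, \eqref{eq:star} yields
\[
nR_{12}\lesssim I(W_{12};\bs Y_2|M,\bs S_1,\bs S_2)\le n(I_2^\circ+\kappa).
\]
Now take $\bs C=(\bs S_1,\bs S_2,\bs X_2^\circ)$. The tuple $(W_{23},\bs C,\bs\Xi_1,\bs Y_2^\circ,\bs Y_3^\circ)$ determines $\bs Y_2$, then $\bs X_2$, and then $\bs Y_3$. Thus
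\[
n(R_{12}+R_{13})\lesssim I(W_{12},W_{13};\bs Y_2,\bs Y_3|W_{23},\bs C)\le I(W;\bs\Xi_1,\bs Y_2^\circ,\bs Y_3^\circ|\bs C)\le n(J_1^\circ+\kappa).
\]

2) \emph{Bounds \eqref{eq:P3}--\eqref{eq:P5}.} Let $\bs F=G_{31}\bs X_1+G_{32}\bs X_2^\circ+\bs N_3$. Then $\bs F=\bs Y_3^\circ+G_{31}\bs\Xi_1$ and $\bs Y_3=\bs F+G_{32}\bs\Xi_2$. The tuple $(W,\bs S_1,\bs S_2,N^{j-1})$ determines $\bs X_1$ and $X_2^j$. Therefore
\begin{align*}
h(\bs\Xi_2|\bs F,\bs S_1,W)&\ge\sum_j h\big(\Xi_{2j}\,\big|\,\bs F,\bs S_1,\bs S_2,W,N^{j-1},(X_2^\circ)^{j-1}\big)\\
&=nh(X_2^\circ|G_{32}X_2^\circ+N_3,S_1,S_2)=h(\bs X_2^\circ)-nJ_2^\circ .
\end{align*}
It follows that $I(W;\bs\Xi_2|\bs F,\bs S_1)\le n(J_2^\circ+\kappa)$. For $M'=W_{23}$ or $M'=M$, we obtain
\begin{equation}\label{eq:dest}
I(M';\bs Y_3|\bs S_1)\le I(M';\bs F|\bs S_1)+n(J_2^\circ+\kappa).
\end{equation}
Bound \eqref{eq:P3} follows from $I(W_{23};\bs F|\bs S_1)=0$. Bound \eqref{eq:P4} follows because \eqref{eq:star} gives $I(M;\bs F|\bs S_1)\le n(I_1^\circ+\kappa)$.

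For \eqref{eq:P5}, let $\tilde{\bs Y}=G_{21}\bs X_1+\tilde{\bs Z}_2$. Given $\bs S_1$, the sequence $\bs S_2$ is independent of $(W,\bs X_1,\bs Z_2)$. Hence
\[
nR_{12}\lesssim I(W_{12};G_{21}\bs X_1+\bs Z_2|M,\bs S_1,\bs S_2)=I(W_{12};\tilde{\bs Y}|M,\bs S_1).
\]
Add this to \eqref{eq:dest} with $M'=M$, and note that by \eqref{eq:star}
\[
I(M;\bs F|\bs S_1)+I(W_{12};\tilde{\bs Y}|M,\bs S_1)\le I(W;\bs F,\tilde{\bs Y}|\bs S_1)\le n(I_{12}^\circ+\kappa).
\]

3) \emph{Bound \eqref{eq:P6}.} Let
\[
\bs\Psi=G_{31}\bs X_1^\circ+\bs N_3,\qquad \bs\Omega=(\bs S_1,\bs Y_2^\circ,\bs\Psi),\qquad \bs F'=\bs\Psi+G_{32}\bs X_2 .
\]
Then $\bs Y_3=\bs F'+G_{31}\bs\Xi_1$ and $\bs F'=\bs Y_3^\circ+G_{32}\bs\Xi_2$. The pair $(\bs\Omega,\bs S_2)$ is i.i.d.\ and independent of $W$. Also $h(\bs\Xi_1|\bs\Omega,W,\bs S_2)=h(\bs X_1^\circ|\bs\Omega,\bs S_2)=h(\bs X_1^\circ)-nJ_1^\circ$. So
\begin{equation}\label{eq:c1}
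nR_{12}\lesssim I(W_{12};\bs\Xi_1|\bs\Omega,M,\bs S_2)=h(\bs\Xi_1|\bs\Omega,M,\bs S_2)-h(\bs X_1^\circ)+nJ_1^\circ .
\end{equation}
The tuple $(\Omega^{j-1},\bs\Xi_1,M,\bs S_2)$ determines $Y_2^{j-1}$, hence $X_2^j$ and $(F')^{j-1}$. Therefore
\begin{align*}
h(\bs F'|\bs\Xi_1,M,\bs S_2)&\ge\sum_jh(\Psi_j|\Omega^{j-1},\bs\Xi_1,M,\bs S_2)\\
&\ge\sum_j\big[h(\Psi_j|S_{2j})-I(\Omega_j;\bs\Xi_1|\Omega^{j-1},M,\bs S_2)\big]\\
&=h(\bs\Psi|\bs S_2)-I(\bs\Omega;\bs\Xi_1|M,\bs S_2).
\end{align*}
Equivalently, $h(\bs\Xi_1,\bs F'|M,\bs S_2)\ge h(\bs\Psi|\bs S_2)+h(\bs\Xi_1|\bs\Omega,M,\bs S_2)$. This gives
\begin{equation}\label{eq:c2}
n(R_{13}+R_{23})\lesssim I(M;\bs\Xi_1,\bs F'|\bs S_2)\le h(\bs\Xi_1)+h(\bs F'|\bs S_2)-h(\bs\Psi|\bs S_2)-h(\bs\Xi_1|\bs\Omega,M,\bs S_2).
\end{equation}
Finally, \eqref{eq:mask} yields
\[
h(\bs F'|\bs S_2)=I(\bs F';\bs\Xi_2|\bs S_2)+h(\bs Y_3^\circ|\bs\Xi_2,\bs S_2)\le n\kappa+h(\bs Y_3^\circ|\bs S_2)=n\kappa+nI_3^\circ+h(\bs\Psi|\bs S_2).
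\]
Adding \eqref{eq:c1} and \eqref{eq:c2} now bounds the sum rate by $J_1^\circ+I_3^\circ+2\kappa$.
\end{IEEEproof}

\begin{theorem}\label{th:field}
For every SD-RCPM in the finite-field class, the capacity region with non-causal CSI is $\Rc=\Pc(\mathsf I^\circ)$.
\end{theorem}
\begin{IEEEproof}
The converse is Theorem~\ref{th:outer} with $\kappa=0$. For achievability, take the reference inputs as $X_1,X_2$. We construct the auxiliary variables for both classes, because Section~\ref{sec:gauss} uses them too.

Taking residuals of $N$ given $(S_1,S_2)$, given $S_1$ and given $S_2$, we can write
\begin{equation}\label{eq:dec}
Y_k=U_k+V_k+Z_k\quad(k=2,3),\qquad Y_3=D_1+E_1=D_2+E_2 .
\end{equation}
Here $U_2,U_3,D_1$ are linear in $(X_1,S_1)$, and $V_2,V_3,D_2$ are linear in $(X_2,S_2)$. The noise $E_k$ includes the other node's signal and is independent of $(X_k,S_k)$. Also write $Z_2=\Phi Z_3+Z_0$, with $Z_0$ independent of $Z_3$. Then
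\begin{equation}\label{eq:late}
-\Phi Y_3=(U_2-\Phi U_3)+(V_2-\Phi V_3-Y_2)+Z_0 .
\end{equation}
For a noise vector $E$ in the finite-field class, let $\Pi_E$ be a $d\times d$ matrix whose kernel is the support of $E$. In the Gaussian class, let $\Pi_E=\mathrm{Cov}(E)^{-1/2}$. Define
\begin{equation}\label{eq:aux}
\begin{gathered}
\bar T_1=\Pi_{E_1}D_1,\qquad \bar T_2=\Pi_{Z_2}U_2,\qquad \bar K=\Pi_{E_2}D_2,\\
\bar A'=\Pi_{Z_3}U_3,\qquad \bar A''=\Pi_{Z_0}(U_2-\Phi U_3),\\
\bar B'=\Pi_{Z_3}V_3,\qquad \bar B''=\Pi_{Z_0}(V_2-\Phi V_3-Y_2).
\end{gathered}
\end{equation}
By \eqref{eq:dec}, the entries of $\mathsf I^\circ$ are
\begin{equation}\label{eq:ref}
\begin{aligned}
I_1^\circ&=I(X_1;D_1+E_1|S_1), & I_{12}^\circ&=I(X_1;D_1+E_1,\,U_2+\tilde Z_2|S_1),\\
I_2^\circ&=I(X_1;U_2+Z_2|S_1), & J_1^\circ&=I(X_1;U_3+Z_3,\,U_2-\Phi U_3+Z_0|S_1),\\
I_3^\circ&=I(X_2;D_2+E_2|S_2), & J_2^\circ&=I(X_2;V_3+Z_3|S_2).
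\end{aligned}
\end{equation}
In each expression, the noise vectors are independent of one another and of the input and CSI that appear in it.

In the finite-field class, use \eqref{eq:aux} as the auxiliary variables, with $\hat Y_2$ constant. Their law has the form \eqref{eq:pmf}. Since $\Pi_EE=0$, \eqref{eq:dec} and \eqref{eq:late} show that $T_1$, $K$ and $A+B$ are functions of $Y_3$, and that $T_2$ is a function of $O$. So $f_0=f_1=f_2=f_3=0$. Adding an independent noise that is uniform on a subspace reveals exactly the coset of the signal. Hence \eqref{eq:ref} gives
\[
\mathsf I^\circ=\big(H(T_1|S_1),\,H(T_2|S_1),\,H(T_1,T_2|S_1),\,H(K|S_2),\,H(A|S_1),\,H(B'|S_2)\big).
\]
Thus $\mathsf I\ge\mathsf I^\circ$ in every entry, and Theorem~\ref{th:inner} gives $\Pc(\mathsf I^\circ)\subseteq\Rc$.
\end{IEEEproof}

\begin{example}\label{ex:binary}
Let $Z$ and $S_1$ be independent and uniform on $\FF_2^k$, let $S_2$ be constant, and let
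\[
Y_2=Z,\qquad Y_3=(X_1+Z,\;X_2+S_1),\qquad X_1,X_2\in\FF_2^k .
\]
Here $\mathsf I^\circ=(0,0,0,0,k,k)$, so the capacity region is given by $R_{12}=0$ and $R_{13}+R_{23}\le k$. In \eqref{eq:oldbound}, the vector $X_1+Z$ is independent of $(T_1,X_2,S_1)$. Hence
\[
I(T_1,X_2;Y_3)=k-H(S_1|T_1)=I(T_1;S_1),
\]
and $\Rc_1$ has no nonzero point.
\end{example}

\begin{remark}
In Example~\ref{ex:binary}, the relay's observation is independent of everything the source holds. The relay can therefore decode no message and no description, as the schemes of \cite{ZSPV} require. If it ignores its observation, $\bs Y_3$ is independent of the messages. The linear layer has a simple form here. To send a symbol $w_j$, let $X_{1j}=w_j+S_{1,j+1}$ and $X_{2,j+1}=Y_{2j}$. The first half of $Y_{3j}$ and the second half of $Y_{3,j+1}$ then add up to $w_j$.
\end{remark}

\section{Gaussian SD-RCPM}\label{sec:gauss}
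\begin{theorem}\label{th:gauss}
Consider an SD-RCPM in the Gaussian class with non-causal CSI, and let $\gamma=(\frac32+\log3)d<3.1d$. If $(R_{12},R_{13},R_{23})$ is achievable, then
\[
\big((R_{12}-\gamma)^+,(R_{13}-\gamma)^+,(R_{23}-\gamma)^+\big)\in\Rc .
\]
More precisely, lowering each rate of an achievable triple by $d$ gives a point of $\Pc(\mathsf I^\circ)$, and lowering each rate of a point of $\Pc(\mathsf I^\circ)$ by $(\frac12+\log 3)d$ gives a point of $\Rc$. In both steps, negative rates are replaced by zero.
\end{theorem}
\begin{IEEEproof}
The first step follows from Theorem~\ref{th:outer}. After the rates are lowered by $2\kappa=d$, each left side in \eqref{eq:P1}--\eqref{eq:P6} either is zero or has dropped by at least $2\kappa$.

For the second step, split a point of $\Pc(\mathsf I^\circ)$ by Lemma~\ref{lem:split}, and fix $\eta>0$. Lower each of $r_1,R_{12},r_3$ by $\kappa+\eta$, and each of $x,y$ by $d\log3+\eta$, stopping at zero. Call $T_1$, $T_2$, $K$ or $(A,B)$ \emph{active} if the new value of $r_1$, $R_{12}$, $r_3$ or $x+y$, respectively, is positive. Inactive variables and $\hat Y_2$ are taken constant.

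Use the reference inputs. For each active variable, add an independent standard Gaussian vector to its barred version in \eqref{eq:aux}, divide by $\lambda>0$, and round each coordinate down to an integer. We first evaluate $\mathsf I$ for these integer vectors. Let $\sigma=\frac d2\log(2\pi e/\lambda^2)$.

1) \emph{Entropies at the encoders.} For a random vector $\Theta\in\mathbb R^k$, we have $H(\lfloor\Theta/\lambda\rfloor|\Gamma)\ge h(\Theta|\Gamma)-k\log\lambda$. The added Gaussian vectors have the law of the whitened noises in \eqref{eq:ref}. So, for active variables,
\begin{gather*}
H(T_1|S_1)\ge I_1^\circ+\sigma,\qquad H(T_2|S_1)\ge I_2^\circ+\sigma,\\
H(T_1,T_2|S_1)\ge I_{12}^\circ+2\sigma,\qquad H(K|S_2)\ge I_3^\circ+\sigma .
\end{gather*}
Let $\tau$ be the number of active variables among $T_1,T_2$. Let $\tau'=1$ if $K$ is active, and $\tau'=0$ otherwise. Each variable has its own added Gaussian vector, so it contributes at least $\sigma$ even given all the others. If $(A,B)$ is active, the chain rule for differential entropy therefore gives
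\begin{gather*}
H(T_1,T_2,A|S_1)\ge J_1^\circ+(2+\tau)\sigma,\\
H(K,B'|S_2)\ge J_2^\circ+(1+\tau')\sigma,\qquad H(B''|O,T_2)\ge\sigma .
\end{gather*}

2) \emph{Entropies at the decoders.} Let $\Theta\in\mathbb Z^d$, and let $\xi$ be a function of $\Gamma$. Adding an independent vector uniform on the centered unit cube and using the maximum entropy bound gives
\[
H(\Theta|\Gamma)\le\frac d2\log\Big(2\pi e\Big(\frac1d\,\EE\|\Theta-\xi\|^2+\frac1{12}\Big)\Big).
\]
For $\Theta=T_1,\;T_2,\;K,\;A'+B',\;A''+B''$, respectively, take
\[
\lambda\xi=\Pi_{E_1}Y_3,\quad \Pi_{Z_2}(Y_2-V_2),\quad \Pi_{E_2}Y_3,\quad \Pi_{Z_3}Y_3,\quad -\Pi_{Z_0}\Phi Y_3 .
\]
By \eqref{eq:dec} and \eqref{eq:late}, $\lambda(\Theta-\xi)$ is a sum of independent standard Gaussian vectors, plus a rounding error of at most $2\lambda$ per coordinate. There are two such vectors in the first three cases, and three in the last two. Hence, for active variables and as $\lambda\to0$,
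\[
f_1,f_2,f_3\le\sigma+\kappa+o(1),\qquad f_0\le2\sigma+d\log3+o(1).
\]

3) \emph{Rates.} The terms in $\sigma$ cancel. Up to $o(1)$, we have $I_1\ge I_1^\circ-\kappa$, $I_2\ge I_2^\circ-\kappa$ and $I_3\ge I_3^\circ-\kappa$ whenever the corresponding variable is active. If $T_1$ and $T_2$ are both active, then $I_{12}\ge I_{12}^\circ-2\kappa-o(1)$. If $(A,B)$ is active, then
\begin{align*}
J_1&=H(T_1,T_2,A|S_1)-f_0-f_1-f_2\ge J_1^\circ-\tau\kappa-d\log3-o(1),\\
J_2&=H(K,B'|S_2)+H(B''|O,T_2)-f_0-f_3\ge J_2^\circ-\tau'\kappa-d\log3-o(1).
\end{align*}
Each active rate was lowered by $\eta$ more than its share of these losses. So, for small $\lambda$, the corresponding inequalities of \eqref{eq:split} hold strictly.

The other inequalities of \eqref{eq:split} follow from these. An inactive $T_1$, $T_2$ or $K$ gives $0\le0$. If $T_1$ or $T_2$ is inactive, then $I_{12}=I_1+I_2$. If $(A,B)$ is inactive, then $x=y=0$, $J_1=I_{12}$ and $J_2=I_3$.

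4) \emph{Finite alphabets.} Fix such a $\lambda$, and reduce all auxiliary variables modulo a prime $q$. Reduction commutes with the sum $A+B$. Each integer vector $\Theta$ involved has a finite second moment, and hence finite entropy. Therefore
\[
H(\Theta|\Theta\bmod q)\le H\big(\Theta\,1\{\|\Theta\|_\infty\ge q/2\}\big)\to0\qquad(q\to\infty).
\]
So $\mathsf I$ converges to the value computed above, and \eqref{eq:split} holds over $\FF_q$ for large $q$. It implies $I_1,I_3\ge0$, and $I_2>0$ unless $T_2$ is constant. By Lemma~\ref{lem:split} and Theorem~\ref{th:inner}, the lowered triple is in $\Rc$. No message rate was lowered by more than $\kappa+d\log3+2\eta$. Let $\eta\to0$.
\end{IEEEproof}

\begin{remark}
For $d=1$, let $C(t)=\frac12\log(1+t)$, $v_k=\mathrm{Var}(N_3|S_k)$, $\Sigma=\mathrm{Cov}(Z)$ and $G=(G_{21},G_{31})^{T}$. Put
\[
\rho_1=\frac{G_{31}^2P_1}{G_{32}^2P_2+v_1},\qquad \rho_2=\frac{G_{21}^2P_1}{\mathrm{Var}\,Z_2},\qquad \rho_3=\frac{G_{32}^2P_2}{G_{31}^2P_1+v_2}.
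\]
Then
\[
\mathsf I^\circ=\Big(C(\rho_1),\,C(\rho_2),\,C(\rho_1+\rho_2),\,C(\rho_3),\,C(P_1G^{T}\Sigma^{-1}G),\,C(G_{32}^2P_2/\mathrm{Var}\,Z_3)\Big).
\]
Up to a constant gap, the law of the state and CSI affects the capacity region only through $\Sigma$, $v_1$ and $v_2$.
\end{remark}

\begin{example}
The Gaussian channel of \cite{AMA} is $Y_2=X_1+S_1+Z_2$, $Y_3=X_1+X_2+S_1+Z_3$, with independent $S_1,Z_2,Z_3$ and constant $S_2$. For $\omega\ge1$, take $P_1=\mathrm{Var}\,Z_3=1$, $P_2=\mathrm{Var}\,S_1=\omega$ and $\mathrm{Var}\,Z_2=1/\omega$. For all inputs meeting the power constraints and all auxiliary variables, Gaussian or not, the right side of \eqref{eq:oldbound} equals
\begin{align*}
I(T_1,X_2,S_1;Y_3)-I(S_1;T_1,X_2,Y_3)&\le I(X_1,X_2,S_1;Y_3)-I(S_1;X_1+S_1+Z_3)\\
&\le\tfrac12\log(10\omega)-\tfrac12\log(\omega/2)=\tfrac12\log20 .
\end{align*}
Here we used $\EE Y_3^2\le1+(1+2\sqrt\omega)^2\le10\omega$ and $h(S_1|X_1+S_1+Z_3)\le h(X_1+Z_3)$. So $R_{13}+R_{23}<2.2$ throughout $\Rc_1$, for every $\omega$. On the other hand, $J_1^\circ\ge J_2^\circ=C(\omega)$. By Theorem~\ref{th:gauss}, $\Rc$ lets either $R_{13}$ or $R_{23}$ reach $(\frac12\log(1+\omega)-2.1)^+$.
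\end{example}

\section{Conclusion}
We added to the CF scheme of \cite{AMA} a linear binning layer that is shared by the source and the relay and straddles consecutive blocks. The resulting region contains $\Rc_1$. It is the capacity region in the finite-field class, and is within $3.1d$ bits per message of capacity in the Gaussian class. The scheme relies on the source knowing the state of later blocks, so the corresponding questions for causal CSI are not settled here. We have not tried to optimize the Gaussian constant.

\end{document}
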